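# Optimal Linear-Exponential Convergence of Weakly Contracting Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case convergence of dynamics that are *globally weakly contracting* in one norm and *locally strongly contracting* in another. Let $c$ be the local contraction rate, $r$ the radius of the ball where it holds, and $k$ the equivalence ratio of the norms. We show that the worst-case distance to the equilibrium, at every time, solves a scalar delay equation. This yields a linear-exponential bound with linear decay rate $cr/(1+\ln k)$, which improves the rate of Centorrino et al. for every $k>1$ and is the best rate valid in all dimensions. On $\mathbb R^n$ we also prove the rate $cr/(6n)$ for any two norms, and we show that the optimal rate is $cr/\min\{n,1+\ln k\}$ up to absolute constants. Finally, we obtain local input-to-state stability with optimal threshold and gain, and apply it to linear programs.

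## I. Introduction

*Problem description and motivation:* Many continuous-time algorithms for convex optimization never increase the distance between two trajectories, but reduce it exponentially only near the minimizer. Such dynamics are called globally-weakly and locally-strongly contracting (GW-LS-C). The two properties typically hold in different norms, and the known convergence guarantees deteriorate as the equivalence ratio $k$ of these norms grows. We ask how much of this deterioration is real.

*Literature review:* Contraction theory is developed in [3], [4]. The asymptotic behavior of weakly contracting systems is studied in [5], and contraction after a transient in [6]. A bound for GW-LS-C dynamics that decays first linearly and then exponentially appeared in [2]. Centorrino, Davydov, Gokhale, Russo and Bullo [1, Theorem III.6] sharpened it. Their bound, the best we know of, has linear decay rate

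$$
\frac{cr(1-\rho)}{\ln(k/\rho)},\qquad 0<\rho<1. \tag{1}
$$

They also prove local input-to-state stability (ISS) for equal norms, and leave different norms for future work.

Dimension-dependent bounds on matrix products are studied in the theory of the joint spectral radius [7]. Epperlein and Wirth [8] conjectured a uniform polynomial bound of degree $n-1$, and a proof based on Auerbach bases is given by Colbrook and Stepaniants [9].

*Contributions:* We work under the hypotheses of [1, Theorem III.6].

1. We find the least upper bound on the error in terms of time, initial error, $c$, $r$ and $k$ (Theorem III.4). It gives the linear decay rate $cr/(1+\ln k)$.
2. We prove the linear decay rate $cr/(6n)$ on $\mathbb R^n$ (Theorem III.6). It does not depend on $k$, whereas (1) tends to zero as $k\to\infty$.
3. We show that the larger of these two rates is optimal within a factor of $10$ for all $n$ and $k$. Its order cannot be improved even for Euclidean norms (Theorem III.7).
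4. We prove local ISS for different norms, with optimal threshold and gain (Theorem IV.1).

The proof in [1] restarts a comparison trajectory at discrete times. We instead follow a whole curve along the flow, as is customary in contraction theory [3], [10], and record when each of its points enters the contracting ball. This leads to a renewal equation of the type used by Reed [11] for many-server queues. The dependence on $k$ is removed by a change of local norm built from Peetre's $K$-functional [12]. That step, Lemma A.1, is a continuous-time relative of the bounds in [7]–[9], and we claim no novelty for its exponent $n-1$. We prove it in full because we need a constant that is singly exponential in $n$, for arbitrary norms and under log-norm bounds alone.

## II. Mathematical Preliminaries

We write $z_+=\max\{z,0\}$ and $\operatorname{sat}_d(z)=\max\{-d,\min\{z,d\}\}$. The all-ones vector is $\mathbf 1$, the first coordinate vector is $e_1$, and $|I|$ is the Lebesgue measure of $I\subset\mathbb R$.

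### A. Norms and Logarithmic Norms

The log-norm induced by $\|\cdot\|$ is $\mu(A)=\lim_{h\to0^+}(\|I+hA\|-1)/h$. The *equivalence ratio* of two norms is

$$
\max_{v\ne0}\frac{\|v\|_{\rm L}}{\|v\|_{\rm G}}\cdot\max_{v\ne0}\frac{\|v\|_{\rm G}}{\|v\|_{\rm L}}.
$$

We use Kirszbraun's theorem [13]: a $1$-Lipschitz map from a subset of Euclidean $\mathbb R^n$ to Euclidean $\mathbb R^n$ has a $1$-Lipschitz extension to the whole space.

### B. Contraction Theory for Dynamical Systems

Consider

$$
\dot x=f(t,x),\qquad x(0)=x_0\in\mathbb R^n, \tag{2}
$$

where $f$ is continuous, and locally Lipschitz in $x$ locally uniformly in $t$. Let $\phi_{t,s}$ be its flow from time $s$ to time $t$. We call $f$ *$c$-strongly contracting* on a set if $\mu(Df(t,x))\le-c<0$ for all $t$ and almost every $x$ in the set. We call it *weakly contracting* if $\mu(Df(t,x))\le0$ there. Two standard facts will be used [4], [14], [15].

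- **(F1)** If $\mu(Df)\le-c\le0$ almost everywhere on an open, convex, forward-invariant set, then $\phi_{t,s}$ is $e^{-c(t-s)}$-Lipschitz on its closure.
- **(F2)** If $f$ is weakly contracting on $\mathbb R^n$ and $\dot x=f(t,x)+w(t)$ with $\|w(t)\|\le\omega$, then $\|x(t)-\phi_{t,s}(x(s))\|\le\omega(t-s)$ for $s\le t$.

The *linear-exponential function* of [1] is

$$
\operatorname{lin-exp}(t;q,c_{\rm lin},c_{\exp},t_{\rm c})=
\begin{cases}q-c_{\rm lin}t,&t\le t_{\rm c},\\ (q-c_{\rm lin}t_{\rm c})\,e^{-c_{\exp}(t-t_{\rm c})},&t>t_{\rm c}.\end{cases}
$$

## III. Optimal Decay of Globally-Weakly and Locally-Strongly Contracting Systems

We first introduce the function that describes the worst case. Its parameter $\omega$ is the size of an input, and the theorems of this section use $\omega=0$.

**Definition 1 (Delayed envelope).** Let $R,\omega\ge0$, $r,c>0$ and $k\ge1$, and set

$$
\tau=\frac{\ln k}{c},\qquad \kappa=1+\ln k,\qquad d=\frac r\kappa .
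$$

The *delayed envelope* $\Delta$ is the continuous function with $\Delta(t)=R+\omega t$ on $[0,\tau]$ and

$$
\dot\Delta(t)=-c\Delta(t)+c\big(\Delta(t-\tau)-r\big)_++\kappa\omega\qquad\text{for }t>\tau. \tag{3}
$$

For $k=1$ and $\omega=0$, this is the saturated equation of [1, Lemma III.1]. For $k>1$, it is solved successively on intervals of length $\tau$.

Let $m(t)=\min\{1,ke^{-ct}\}$ for $t\in\mathbb R$, and let $g=-m'$. Thus $g(t)=0$ for $t<\tau$ and $g(t)=ce^{-c(t-\tau)}$ for $t>\tau$. For continuous $Z$, define

$$
(\mathcal TZ)(t)=R\,m(t)+\omega\int_0^tm(s)\,ds+\int_0^tg(t-s)\,(Z(s)-r)_+\,ds. \tag{4}
$$

**Lemma III.1 (Properties of the delayed envelope).**

(i) We have $\Delta=\mathcal T\Delta$, and $\Delta(t)$ is continuous in $(R,\omega)$. For continuous $Z$, the inequality $Z\le\mathcal TZ$ implies $Z\le\Delta$, and $Z\ge\mathcal TZ$ implies $Z\ge\Delta$.

(ii) Let $\dot y=-c\operatorname{sat}_d(y)+\omega$ with $y(0)=R$. Then $\Delta(t+\tau)\le y(t)+\omega\tau$ for all $t\ge0$.

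*Proof:* By (4), $(\mathcal TZ)(t)=R+\omega t$ on $[0,\tau]$, and $Y(t):=(\mathcal TZ)(t+\tau)-\omega\tau$ solves

$$
\dot Y=-cY+\omega+c(Z(t)-r)_+,\qquad Y(0)=R. \tag{5}
$$

Since $\kappa=1+c\tau$, comparing (5) with (3) gives $\Delta=\mathcal T\Delta$. If $Z\le\mathcal TZ$, then $0\le g\le c$ gives $(Z-\Delta)_+(t)\le c\int_0^t(Z-\Delta)_+\,ds$. Hence $Z\le\Delta$ by Grönwall's inequality. The reverse comparison and the continuity in $(R,\omega)$ follow in the same way.

For (ii), let $Z(t)=R+\omega t$ on $[0,\tau]$ and $Z(t)=y(t-\tau)+\omega\tau$ for $t\ge\tau$. Since $\dot y\ge\omega-cd$,

$$
Z(t)-y(t)\le cd\min\{t,\tau\}\le cd\tau=r-d .
$$

Thus $(Z-r)_+\le(y-d)_+$. As $y\ge0$, we also have $\dot y=-cy+\omega+c(y-d)_+$. Now (5) gives $Y\le y$, that is, $\mathcal TZ\le Z$. Item (i) yields $\Delta\le Z$. ∎

We adopt the hypotheses of [1].

> **Assumption 1.** For two norms $\|\cdot\|_{\rm G}$ and $\|\cdot\|_{\rm L}$ with equivalence ratio at most $k$:
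>
> (A1) $f$ is weakly contracting on $\mathbb R^n$ in $\|\cdot\|_{\rm G}$;
>
> (A2) $f$ is $c$-strongly contracting in $\|\cdot\|_{\rm L}$ on a forward-invariant set $\mathcal S$;
>
> (A3) $f(t,x^\star)=0$ for all $t$, and $\mathcal B:=\{x:\|x-x^\star\|_{\rm G}\le r\}\subseteq\mathcal S$.

By (A1) and (A3), the ball $\mathcal B$ and its interior are forward invariant. Applying (F1) in both norms gives

$$
\|\phi_{t,s}(y)-\phi_{t,s}(z)\|_{\rm G}\le m(t-s)\,\|y-z\|_{\rm G}\qquad\text{for }y,z\in\mathcal B. \tag{6}
$$

### A. Exact Worst-Case Convergence with Respect to Different Norms

We begin with the upper bound.

**Lemma III.2 (Delayed error dynamics).** Let Assumption 1 hold. Suppose that $\dot x=f(t,x)+w(t)$, where $w$ is measurable, $\|w(t)\|_{\rm G}\le\omega$, and $\|x_0-x^\star\|_{\rm G}\le R$. Then $\|x(t)-x^\star\|_{\rm G}\le\Delta(t)$ for all $t\ge0$.

*Proof:* Take $x^\star=0$ and write $\|\cdot\|$ for $\|\cdot\|_{\rm G}$. By continuity in $(R,\omega)$, we may assume $R,\omega>0$.

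*Step 1: a curve from $x^\star$ to $x(t)$.* Let $\Lambda(t)=R+\omega t$. Define $\xi_t:[0,\Lambda(t)]\to\mathbb R^n$ by

$$
\xi_t(\sigma)=\phi_{t,0}(\sigma x_0/R)\quad(0\le\sigma\le R),\qquad
\xi_t(\Lambda(s))=\phi_{t,s}(x(s))\quad(0\le s\le t).
$$

This curve joins $0$ to $x(t)$, and it is $1$-Lipschitz by (F1) and (F2). For $s\le t$, we have $\xi_t=\phi_{t,s}\circ\xi_s$ on $[0,\Lambda(s)]$.

*Step 2: entry times.* The compact sets $I_t=\{\sigma\in[0,\Lambda(t)]:\xi_t(\sigma)\in\mathcal B\}$ increase with $t$, because $\mathcal B$ is invariant under $\phi$. Let $T(\sigma)=\inf\{s\ge0:\sigma\in I_s\}\in[0,\infty]$, and put $m(-\infty)=1$. We claim that

$$
\|\xi_t'(\sigma)\|\le m(t-T(\sigma))\qquad\text{for almost every }\sigma\in[0,\Lambda(t)]. \tag{7}
$$

Almost every $\sigma$ is a point of differentiability of $\xi_t$ and is not an isolated point of any $I_s$ with $s$ rational. Fix such a $\sigma$. If $T(\sigma)\ge t$, then (7) is the $1$-Lipschitz bound. Otherwise take a rational $s\in(T(\sigma),t)$. By (6), $\xi_t$ is $m(t-s)$-Lipschitz on $I_s$, so $\|\xi_t'(\sigma)\|\le m(t-s)$. Letting $s\downarrow T(\sigma)$ proves (7). Consequently,

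$$
\|x(t)\|\le\ell(t):=\int_0^{\Lambda(t)}m(t-T(\sigma))\,d\sigma .
$$

*Step 3: the part outside the ball.* Let $W(t)=\Lambda(t)-|I_t|$. If $W(t)>0$, the curve leaves $\mathcal B$, so an initial arc inside $\mathcal B$ has length at least $r$. By (7), the set $I_t$ then contributes at least $r$ to $\ell(t)$. Outside $I_t$ the integrand equals $1$, so $\ell(t)\ge r+W(t)$. In all cases,

$$
W(t)\le(\ell(t)-r)_+ . \tag{8}
$$

*Step 4: a renewal inequality.* For every $\sigma$,

$$
1-m(t-T(\sigma))=\int_{\{s\in[0,t]\,:\,\sigma\in I_s\}}g(t-s)\,ds .
$$

Fubini's theorem and an integration by parts give

$$
\begin{aligned}
\ell(t)&=\Lambda(t)-\int_0^tg(t-s)\big(\Lambda(s)-W(s)\big)\,ds\\
&=R\,m(t)+\omega\int_0^tm(s)\,ds+\int_0^tg(t-s)\,W(s)\,ds .
\end{aligned}
$$

Thus $\ell$ is continuous, and $\ell\le\mathcal T\ell$ by (8). Lemma III.1(i) gives $\ell\le\Delta$. ∎

Next we construct systems that approach this bound. For $n\ge2$ and $k>1$, set

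$$
\theta=k^{-1/(n-1)},\qquad a=\frac{c}{1-\theta},\qquad \kappa_n=1+(n-1)(1-\theta).
$$

Put $\kappa_n=1$ if $n=1$ or $k=1$. Then $\kappa_n\le\kappa$, and $\kappa_n\to\kappa$ as $n\to\infty$. Consider the ring network

$$
\begin{aligned}
\dot x_1&=-cx_1+c(x_n-r)_++\omega,\\
\dot x_i&=a(x_{i-1}-x_i)+\omega,\qquad 2\le i\le n.
\end{aligned} \tag{9}
$$

**Lemma III.3 (Worst-case dynamics).** For $\omega=0$, system (9) satisfies Assumption 1 with $x^\star=0$, $\mathcal S=\mathcal B$, $\|x\|_{\rm G}=\|x\|_\infty$ and $\|x\|_{\rm L}=\max_i\theta^i|x_i|$. For any $\omega\ge0$, its solution from $R\mathbf 1$ satisfies:

(i) $\|x(t)\|_\infty\ge R+(\omega-cr/\kappa_n)\,t$;

(ii) $x_n(t)\to\Delta(t)$ as $n\to\infty$, uniformly on bounded intervals.

*Proof:* The Jacobian has nonnegative off-diagonal entries and nonpositive row sums, which gives (A1). Inside $\mathcal B$ it is a constant bidiagonal matrix $A$, with $\mu_{\rm L}(A)=\max\{-c,-a+a\theta\}=-c$. The equivalence ratio is $\theta^{-(n-1)}=k$.

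For (i), let $V=\big(x_1+(1-\theta)\sum_{i\ge2}x_i\big)/\kappa_n$. This is a convex combination of the coordinates, so $V\le\|x\|_\infty$ and $V(0)=R$. Moreover,

$$
\dot V=\omega-\frac{c\min\{x_n,r\}}{\kappa_n}\ge\omega-\frac{cr}{\kappa_n}.
$$

For (ii), let $m_n(t)=(e^{tA}\mathbf 1)_n$. Since $A\mathbf 1=-ce_1$, we have $g_n:=-m_n'=c\,(e^{tA}e_1)_n$. Variation of constants gives $x_n=\mathcal T_nx_n$, where $\mathcal T_n$ is (4) with $m_n,g_n$ in place of $m,g$.

The Laplace transform of $g_n$ is $\frac{c}{s+c}\big(\frac a{s+a}\big)^{n-1}$. Hence $g_n$ is the exponential density of rate $c$, averaged over a random shift with mean $(n-1)/a\to\tau$ and variance $(n-1)/a^2\to0$. It follows that $0\le g_n\le c$. By continuity of translations in $L^1$, we get $g_n\to g$ in $L^1$, and so $m_n\to m$ uniformly. Finally,

$$
|x_n(t)-\Delta(t)|\le|(\mathcal T_n\Delta-\mathcal T\Delta)(t)|+c\int_0^t|x_n-\Delta|\,ds .
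$$

The first term tends to zero uniformly on bounded intervals, and Grönwall's inequality proves (ii). ∎

Together, these lemmas give our main result.

**Theorem III.4 (Exact worst-case convergence of GW-LS-C systems).** Let system (2) satisfy Assumption 1. Let $\Delta$ be the delayed envelope with $R=\|x_0-x^\star\|_{\rm G}$ and $\omega=0$.

(i) For all $t\ge0$, we have $\|x(t)-x^\star\|_{\rm G}\le\Delta(t)$.

(ii) For all $R,r,c,k$ and $t$, the number $\Delta(t)$ is the supremum of $\|x(t)-x^\star\|_{\rm G}$ over all dimensions, norms, systems and initial conditions with these constants. Time-invariant piecewise-linear systems suffice.

(iii) If $R\ge d$, then $\|x(t)-x^\star\|_{\rm G}\le\operatorname{lin-exp}(t;q,c_{\rm lin},c_{\exp},t_{\rm c})$ for all $t\ge0$, with

- exponential decay rate $c_{\exp}=c$;
- linear decay rate $c_{\rm lin}=cr/(1+\ln k)$;
- intercept $q=R+r-d$;
- crossing time $t_{\rm c}=(q-d)/c_{\rm lin}$.

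*Proof:* Item (i) is Lemma III.2. Item (ii) follows from Lemma III.3(ii) if $k>1$, and from the scalar system $\dot x=-c\operatorname{sat}_r(x)$ if $k=1$.

For (iii), the function $y$ of Lemma III.1(ii) decreases with slope $cd=c_{\rm lin}$ until it reaches $d$, and then exponentially with rate $c$. Since $q=R+c_{\rm lin}\tau$, the stated function equals $y(t-\tau)$ for $t\ge\tau$. On $[0,\tau]$ it is at least $R=\Delta(t)$. ∎

**Remark III.5.** By (ii), $\Delta$ lies below every valid bound in these parameters, including that of [1] for every $\rho$. The rate in (iii) strictly exceeds the maximum of (1) when $k>1$, because

$$
\ln(k/\rho)-\kappa(1-\rho)=\kappa\rho-1-\ln\rho\ge\ln\kappa>0 .
$$

For $k=2$, the two rates are about $0.591\,cr$ and $0.373\,cr$. Taking $\rho=1/e$ shows that this gain is at most a factor $e/(e-1)$. An unbounded gain requires using the dimension, which we do next.

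### B. Convergence at a Rate Independent of the Norms

The worst case above uses many states. In a fixed dimension, Lemma A.1 replaces a badly conditioned local norm by a better one.

**Theorem III.6 (Norm-independent linear-exponential convergence).** Let system (2) on $\mathbb R^n$ satisfy Assumption 1, with arbitrary $k$. For each $\eta\in(0,1)$, it also satisfies Assumption 1 with the same global norm and radius, and with $(c,k)$ replaced by

$$
\big((1-\eta)c,\ 17(15/\eta)^{n-1}\big).
$$

In particular, let $d_n=5r/(24n)$ and $R=\|x_0-x^\star\|_{\rm G}\ge d_n$. Then $\|x(t)-x^\star\|_{\rm G}\le\operatorname{lin-exp}(t;q,c_{\rm lin},c_{\exp},t_{\rm c})$ for all $t\ge0$, with

- exponential decay rate $c_{\exp}=4c/5$;
- linear decay rate $c_{\rm lin}=cr/(6n)$;
- intercept $q=R+r-d_n$;
- crossing time $t_{\rm c}=(q-d_n)/c_{\rm lin}$.

*Proof:* Apply Lemma A.1 to the Jacobians of $f$ on $\mathcal S$. For $\eta=1/5$, we have $1+\ln(17\cdot75^{n-1})\le24n/5$. Hence Theorem III.4(iii) applies with $4c/5$ in place of $c$ and $24n/5$ in place of $\kappa$. ∎

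After time $t_{\rm c}$ the trajectory lies in $\mathcal B$, so (6) still gives the full asymptotic rate $c$. We now ask how far the two linear decay rates are from optimal.

**Definition 2 (Optimal linear decay rate).** A system *has linear decay rate* $\nu$ if there is a constant $C$ such that, for all $x_0$ and $t\ge0$,

$$
\|x(t)-x^\star\|_{\rm G}\le\max\{C,\ \|x_0-x^\star\|_{\rm G}+C-\nu t\}.
$$

For fixed $c$ and $r$, let $c^\star_{\rm lin}(n,k)$ be the supremum of the rates shared by all systems on $\mathbb R^n$ that satisfy Assumption 1.

**Theorem III.7 (Optimal linear decay rate).** For all $n\ge1$ and $k\ge1$,

$$
\frac{cr}{\min\{6n,\,1+\ln k\}}\ \le\ c^\star_{\rm lin}(n,k)\ \le\ \frac{cr}{\kappa_n}\ \le\ \frac{1.6\,cr}{\min\{n,\,1+\ln k\}} . \tag{10}
$$

In particular, $c^\star_{\rm lin}(n,k)\to cr/(1+\ln k)$ as $n\to\infty$. Among time-invariant systems with $\|\cdot\|_{\rm G}=\|\cdot\|_2$ and a diagonally weighted Euclidean local norm, the optimal rate is at most $3cr/\kappa_n$.

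*Proof:* Theorems III.4 and III.6 give the lower bound, with $C=r$. The last inequality in (10) follows from $1-e^{-z}\ge(1-1/e)\min\{1,z\}$ for $z\ge0$.

Suppose a system has, for all large $R$, a trajectory with initial error $R$ and error at least $R/2$ at time $R/(2\bar\nu)$. Letting $R\to\infty$ in Definition 2 shows that its rates satisfy $\nu\le\bar\nu$. By Lemma III.3(i), this applies with $\bar\nu=cr/\kappa_n$. For $\dot x_i=-c\operatorname{sat}_r(x_i)$, with both norms Euclidean and $x_0=Re_1$, it applies with $\bar\nu=cr$. The latter example covers $n=1$ and $k=1$. It also proves the Euclidean claim when $\kappa_n\le3$.

Now let $\kappa_n>3$. Define $Jx=(0,x_1,\dots,x_{n-1})$, let $v$ be the Euclidean unit vector in the direction $(n,n-1,\dots,1)$, and set $h=2r/n$. Then

$$
\delta:=\|v-J^\top v\|_2=\sqrt{\frac{6}{(n+1)(2n+1)}}<\frac hr .
$$

For $\|y\|_2\le r$ and $M>0$, expanding the squares gives

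$$
\|(M-h)v-Jy\|_2^2-\|Mv-y\|_2^2\le-2M(h-r\delta)+h^2+2hr .
$$

Choose $M_0>r$ such that the right side is negative for $M\ge M_0$. Define $P(y)=Jy$ for $\|y\|_2\le r$, and $P(Mv)=(M-h)v$ for $M\ge M_0$. This map is $1$-Lipschitz, and we extend it to $\mathbb R^n$ by Kirszbraun's theorem.

The field $f(x)=a(P(x)-x)$ is weakly contracting in $\|\cdot\|_2$. Let $\|x\|_{\rm L}=\|\operatorname{diag}(\theta^i)x\|_2$, which has equivalence ratio $k$ with $\|\cdot\|_2$. Since $\|J\|_{\rm L}=\theta$, the field is $c$-strongly contracting on $\mathcal B$. It has the solution $x(t)=(R-aht)v$ as long as $R-aht\ge M_0$. We may therefore take

$$
\bar\nu=ah\le\frac{2cr}{\kappa_n-1}\le\frac{3cr}{\kappa_n}.\qquad ∎
$$

## IV. Local Stability under External Inputs

We turn to the system

$$
\dot x=f(t,x,u(t)). \tag{11}
$$

Contractivity is needed only at zero input.

> **Assumption 2.**
>
> (A1′) The field $f(t,x,0)$ satisfies Assumption 1.
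>
> (A2′) $\|f(t,x,u)-f(t,x,0)\|_{\rm G}\le L_u\|u\|_{\mathcal U}$ for all $t,x,u$.

**Theorem IV.1 (Optimal local ISS with respect to different norms).** Let system (11) satisfy Assumption 2. Let $R=\|x_0-x^\star\|_{\rm G}$, and suppose $L_u\|u(t)\|_{\mathcal U}\le\omega$ for all $t$.

(i) We have $\|x(t)-x^\star\|_{\rm G}\le\Delta(t)$, and this is the least bound in terms of $t,R,r,c,k,\omega$.

(ii) Let $\omega<cr/(1+\ln k)$. If $R\le d$, then $\|x(t)-x^\star\|_{\rm G}\le R\,m(t)+\kappa\omega/c$. If $R>d$, then

$$
\|x(t)-x^\star\|_{\rm G}\le\operatorname{lin-exp}(t;q,c_{\rm lin},c,t_{\rm c})+\frac{1+\ln k}{c}\,\omega,
$$

with

- linear decay rate $c_{\rm lin}=cr/(1+\ln k)-\omega$;
- intercept $q=R-\omega/c+c_{\rm lin}\tau$;
- crossing time $t_{\rm c}=\tau+(R-d)/c_{\rm lin}$.

(iii) For every $\omega>cr/(1+\ln k)$, some system satisfying these hypotheses has an unbounded trajectory. The gain $(1+\ln k)/c$ in (ii) cannot be reduced uniformly in $n$.

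(iv) On $\mathbb R^n$, for any $k$, the condition $\omega<cr/(6n)$ implies $\limsup_{t\to\infty}\|x(t)-x^\star\|_{\rm G}\le6n\omega/c$.

*Proof:* For (i), apply Lemma III.2 with $w(t)=f(t,x(t),u(t))-f(t,x(t),0)$. Optimality for $k>1$ is Lemma III.3(ii).

For (ii), use Lemma III.1(ii) and $\omega\tau+\omega/c=\kappa\omega/c$. If $R\le d$, then $y$ stays in $[0,d]$ and $y(t)\le Re^{-ct}+\omega/c$. If $R>d$, then $y(t)=R-c_{\rm lin}t$ until $y$ reaches $d$, after which $y-\omega/c$ decays exponentially with rate $c$. This proves both bounds for $t\ge\tau$. On $[0,\tau]$, both are at least $R+\omega\tau\ge\Delta(t)$.

For (iii), let $k>1$. If $\omega>cr/\kappa$, then $\omega>cr/\kappa_n$ for large $n$, and Lemma III.3(i) gives an unbounded trajectory. If $\omega<cr/\kappa$, then (9) has the equilibrium $x_i=\omega/c+(i-1)\omega/a$, whose norm $\kappa_n\omega/c$ tends to $\kappa\omega/c$. For $k=1$, the system $\dot x=-c\operatorname{sat}_r(x)+\omega$ proves all the optimality claims.

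Item (iv) is (ii) with the constants from the proof of Theorem III.6. ∎

## V. Linear Programs with Perturbed Costs

Consider the problem of minimizing $p^\top x$ over $x\in\mathbb R^n$ subject to $Ax\le b$. With a cost error $u(t)$ and a parameter $\gamma>0$, the augmented primal-dual dynamics of [16], [1] are

$$
\begin{aligned}
\dot x&=-p-u(t)-\gamma^{-1}A^\top(Ax+\gamma\lambda-b)_+,\\
\dot\lambda&=-\gamma\lambda+(Ax+\gamma\lambda-b)_+ .
\end{aligned} \tag{12}
$$

Let $(x^\star,\lambda^\star)$ be a *nondegenerate* KKT pair: the active rows of $A$ form an invertible matrix $A_{\rm act}$ and have positive multipliers. Then $y^\star=Ax^\star+\gamma\lambda^\star-b$ has no zero entry. The Euclidean log-norm of the Jacobian at this equilibrium is zero, so the equal-norm ISS theorem of [1] does not apply in that norm.

**Theorem V.1 (Robust convergence for linear programs).** Let $A_i$ denote the rows of $A$. System (12) satisfies Assumption 2 with $\|\cdot\|_{\rm G}=\|\cdot\|_2$, Euclidean input norm, $L_u=1$, $k=2$, and

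$$
r=\min_i\frac{|y_i^\star|}{\sqrt{\|A_i\|_2^2+\gamma^2}},\qquad
c=\min\Big\{\frac\gamma2,\ \frac{\sigma_{\min}(A_{\rm act})^2}{4\gamma}\Big\}.
$$

Hence Theorem IV.1(ii) applies from every initial condition whenever $\|u(t)\|_2\le\omega<cr/(1+\ln2)$.

*Proof:* As shown in [1], the symmetric part of the Jacobian is almost everywhere $\operatorname{diag}(-\gamma^{-1}A^\top GA,\,-\gamma(I-G))$, where $G$ is diagonal with entries in $\{0,1\}$. This gives (A1).

Inside $\mathcal B$, no entry of $Ax+\gamma\lambda-b$ changes sign, so the Jacobian is constant. By the singular value decomposition of $A_{\rm act}$, it is orthogonally similar to the direct sum of $-\gamma I$ and the blocks

$$
\begin{bmatrix}-\sigma^2/\gamma&-\sigma\\ \sigma&0\end{bmatrix},
$$

one for each singular value $\sigma$. Nonreal eigenvalues of such a block have real part $-\sigma^2/(2\gamma)$. Real eigenvalues are negative and have reciprocals summing to $-1/\gamma$, so they are less than $-\gamma$. All real parts are therefore at most $-2c$.

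Write a block in complex Schur form $UTU^*$, so that $\mu_2(T)\le0$. Let $D=\operatorname{diag}(1,2)$, and let $T_{\rm d}$ be the diagonal part of $T$. Then $DTD^{-1}=(T+T_{\rm d})/2$, whence $\mu_2(DTD^{-1})\le-c$. Use the norm $\|DU^*z\|_2$ on each block and the Euclidean norm on the remaining coordinates. The $\ell_2$-sum of these norms lies between $\|\cdot\|_2$ and $2\|\cdot\|_2$ and satisfies (A2). Condition (A2′) is immediate. ∎

## VI. Conclusion

Over all dimensions and norms, the worst-case error of GW-LS-C dynamics is exactly the solution of the delay equation (3), with or without inputs. This identifies $cr/(1+\ln k)$ as both the optimal linear decay rate and the optimal input threshold. On $\mathbb R^n$, the mismatch between the norms costs at most a factor of order $n$, however large $k$ is. We have determined $c^\star_{\rm lin}(n,k)$ within a factor of $10$ for every $n$, and exactly as $n\to\infty$. Its exact value in a fixed dimension and the exact Euclidean constant remain open.

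## Appendix: A Well-Conditioned Local Norm

**Lemma A.1 (Change of local norm).** Let $\|\cdot\|_{\rm G}$ and $\|\cdot\|_{\rm L}$ be norms on $\mathbb R^n$, and let $\eta\in(0,1)$. There is a norm $\|\cdot\|_\eta$, whose equivalence ratio with $\|\cdot\|_{\rm G}$ is at most $17(15/\eta)^{n-1}$, such that for every matrix $A$ and every $c>0$,

$$
\mu_{\rm G}(A)\le0\ \text{ and }\ \mu_{\rm L}(A)\le-c\quad\Longrightarrow\quad\mu_\eta(A)\le-(1-\eta)c .
$$

*Proof:* Rescale so that $\|\cdot\|_{\rm G}\le\|\cdot\|_{\rm L}\le k\|\cdot\|_{\rm G}$. For $s\ge0$, the $K$-functional is

$$
K_s(v)=\min\{\|a\|_{\rm G}+s\|b\|_{\rm L}:a+b=v\}.
$$

Call a minimizing pair $(a,b)$ an *$s$-splitting* of $v$. We have $K_0=0$. For $s>0$, $K_s$ is a norm with $K_s\le\min\{\|\cdot\|_{\rm G},s\|\cdot\|_{\rm L}\}$ and $K_{15s}\le15K_s$. We use three further facts.

- **(a)** For $s\le1/k$, the pair $(0,v)$ is an $s$-splitting. For $s>1$, the only one is $(v,0)$. Both claims follow from the triangle inequality.
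- **(b)** If $(a,b)$ is an $s$-splitting and $(a',b')$ an $s'$-splitting of $v$, with $s<s'$, then $\|b'\|_{\rm L}\le\|b\|_{\rm L}$. To see this, add the two optimality inequalities.
- **(c)** If $(a,b)$ is an $s$-splitting of $v$ and $s>0$, there is a linear functional $\psi$ with $|\psi|\le\min\{\|\cdot\|_{\rm G},s\|\cdot\|_{\rm L}\}$ and $\psi(a)=\|a\|_{\rm G}$. Indeed, choose $|\psi|\le K_s$ with $\psi(v)=K_s(v)$. Then $\psi(a)+\psi(b)=\|a\|_{\rm G}+s\|b\|_{\rm L}$ forces equality in each term.

*Step 1: choice of scales.* Set $s_0=0$. Given $s_{j-1}$, let $\Sigma_j$ be the set of $s>0$ such that every $v$ has an $s$-splitting $(a,b)$ with

$$
\|a\|_{\rm G}\le15K_{s_{j-1}}(v). \tag{13}
$$

The set $\Sigma_j$ is closed in $(0,\infty)$, since the splittings of a fixed $v$ are bounded and $K_s(v)$ is continuous in $s$. By (a), $1/k\in\Sigma_1\subseteq(0,1]$. For $j\ge2$, we have $15s_{j-1}\in\Sigma_j$ because $K_{15s}\le15K_s$.

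If $\Sigma_j$ is bounded, set $s_j=\max\Sigma_j$. Otherwise stop. Thus $s_1>0$ is defined, and $s_j\ge15s_{j-1}$ whenever $s_j$ is defined.

*Step 2: there are at most $n$ scales.* Suppose $s_1,\dots,s_p$ are defined. Choose $\vartheta>1$ with $\vartheta\sum_{l=1}^{p-1}5^{-l}\le1/4$. Since $\vartheta s_j\notin\Sigma_j$, there is a vector $v_j$ with a $\vartheta s_j$-splitting $(a_j',b_j')$ such that, after scaling,

$$
\|a_j'\|_{\rm G}=1>15K_{s_{j-1}}(v_j).
$$

Let $\psi_j$ be the functional that (c) gives for this splitting. Let $(a_j,b_j)$ be an $s_{j-1}$-splitting of $v_j$, and set

$$
\alpha_j=\|a_j\|_{\rm G},\qquad \beta_j=s_{j-1}\|b_j\|_{\rm L},\qquad z_j=a_j'-a_j=b_j-b_j'.
$$

Then $\alpha_j+\beta_j<1/15$. The first expression for $z_j$ gives

$$
\psi_j(z_j)\ge1-\alpha_j,\qquad |\psi_i(z_j)|\le1+\alpha_j\quad\text{for all }i.
$$

For $i<j$, the second expression and (b) give

$$
|\psi_i(z_j)|\le2\vartheta s_i\|b_j\|_{\rm L}\le2\vartheta\beta_j\,15^{-(j-1-i)} .
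$$

Therefore the $p\times p$ matrix $H_{ij}=3^{j-i}\psi_i(z_j)$ satisfies

$$
\sum_{i\ne j}|H_{ij}|\le\frac{1+\alpha_j}2+30\vartheta\beta_j\sum_{l=1}^{p-1}5^{-l}
\le\frac{1+\alpha_j+15\beta_j}{2}<1-\alpha_j\le H_{jj}.
$$

It is strictly diagonally dominant by columns, hence invertible. So $z_1,\dots,z_p$ are linearly independent, and $p\le n$.

*Step 3: the norm.* Let $s_p$ be the last scale, and write $N_j=K_{s_j}$. As $\Sigma_{p+1}$ is unbounded, (a) and (13) give $\|\cdot\|_{\rm G}\le15N_p$. Define

$$
\|v\|_\eta=\sum_{j=1}^p(15/\eta)^{p-j}N_j(v).
$$

Then

$$
\tfrac1{15}\|v\|_{\rm G}\le\|v\|_\eta\le\tfrac{15}{14}(15/\eta)^{n-1}\|v\|_{\rm G},
$$

which proves the bound on the equivalence ratio.

Let $A$ satisfy the hypotheses, and let $(a,b)$ be an $s_j$-splitting of $v$ that satisfies (13). As $h\to0^+$, with $o(h)$ independent of $v$,

$$
\begin{aligned}
N_j((I+hA)v)&\le(1+o(h))\|a\|_{\rm G}+(1-ch+o(h))\,s_j\|b\|_{\rm L}\\
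&\le(1-ch+o(h))\,N_j(v)+15ch\,N_{j-1}(v).
\end{aligned}
$$

Multiply by $(15/\eta)^{p-j}$ and sum over $j$, using $N_0=0$. This gives

$$
\|(I+hA)v\|_\eta\le\big(1-(1-\eta)ch+o(h)\big)\|v\|_\eta ,
$$

so $\mu_\eta(A)\le-(1-\eta)c$. ∎
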